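# What One Straight Step Can Do: An Entropy Criterion for the Couplings of Rectified Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A straight flow is simulated exactly by one Euler step. We ask which pairings of Gaussian noise and data such flows can approximate, and we answer the question completely when the flow may act on a large batch of samples. A coupling $(X_0,X_1)$ on $\mathbb R^d$ can be reproduced with vanishing error per sample, with high probability, if and only if the entropy of its linear interpolation satisfies
$$h(X_t)\ \ge\ h(X_0)+d\int\log|1-at|\,d\nu(a),\qquad 0\le t\le1,$$
for some probability measure $\nu$ on $[0,\infty)$. For any other coupling, the squared Wasserstein distance to this class is the sharp error threshold, and it bounds the mean error from below at every batch size. The lower bound covers all locally Lipschitz straight maps, and the matching construction uses smooth flows. For example, in high dimension one straight step can take the absolute value of each coordinate, but it cannot output minus the sign of each coordinate. With two straight steps, every coupling can be approximated.

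## 1 Introduction

Rectified flow, introduced by Liu, Gong and Liu [1], learns an ODE from the linear interpolation $X_t=(1-t)X_0+tX_1$ of a coupling. Its fixed points are the *straight couplings*, whose interpolation paths do not cross. They are attractive because one Euler step solves their ODE exactly.

Reflow approaches straightness by changing the pairing. Often, however, the pairing is what one wants to keep: it may be a teacher's latent space, or a correspondence between two domains. This raises a question about the expressive power of straight flows.

**The Straight Realization Problem.** *Given a coupling $\gamma$ of a Gaussian source and an arbitrary target, how closely can the end points of a straight flow reproduce $\gamma$?*

We let the flow act jointly on $n$ samples. The case $n=1$ is the usual one. Large $n$ describes either a velocity field that sees a whole batch, or high-dimensional data made of independent blocks.

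Crossings in $\gamma$ do not decide the problem, because a small perturbation makes two segments miss each other. In dimension at least three, a smooth straight flow can even match any generic finite list of pairs. Existing criteria test whether a *given* map is straight [4, 5, 8], and limits of straight couplings need not be straight [6]. These results do not determine which couplings can be approximated.

### Contribution

We show that for large $n$ there is exactly one obstruction: the paths must have enough room. We express it as an entropy inequality and obtain a formula for the best achievable error that involves only a single copy of $\gamma$. For a finite target, such as a training set, the criterion becomes $I(X_1;X_t)\ge I(X_1;X_0)$ for all $t$, where $I$ is mutual information.

## 2 Method

Section 2.1 sets up the problem and explains the argument. Section 2.2 summarizes the results.

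### 2.1 Overview

**Straight maps.** For $T:\mathbb R^D\to\mathbb R^D$, write $T_t=(1-t)\,\mathrm{id}+tT$. We use a weak notion for lower bounds and a strong one for constructions.

- $T$ is *Lipschitz straight* if it is locally Lipschitz and, for almost every $t\in[0,1]$, $T_t$ is injective on a set of full measure. The injectivity is the condition $V=0$ of [1], which says that $X_1-X_0$ is a function of $X_t$.
- $T$ is *smooth straight* if every $T_t$, $0\le t\le 1$, is a $C^\infty$ diffeomorphism. Then $v(\cdot,t)=(T-\mathrm{id})\circ T_t^{-1}$ is a smooth velocity field whose trajectories are all straight, with constant speed.

**The error.** Let $\pi_0=\mathcal N(0,I_d)$. Let $\mathcal C$ be the set of laws of pairs $(X_0,X_1)$ in $\mathbb R^d\times\mathbb R^d$ with $X_0\sim\pi_0$ and $\mathbb E|X_1|^2<\infty$. Given $\gamma\in\mathcal C$ and a map $T$ of $\mathbb R^{nd}$, take $Z\sim\pi_0^{\otimes n}$ and $(X^1,\dots,X^n)\sim\gamma^{\otimes n}$ with any joint law, and put
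$$\mathrm{err}=\frac1n\sum_{i=1}^n\Big(|Z^i-X_0^i|^2+|T(Z)^i-X_1^i|^2\Big).$$
Minimizing $\mathbb E\,\mathrm{err}$ over joint laws gives the squared Wasserstein distance per sample between $(Z,T(Z))$ and $\gamma^{\otimes n}$.

**Straight paths take up room.** Along a straight path, an infinitesimal volume is multiplied by $\det\nabla T_t$. This is a polynomial in $t$ of degree at most $D$, so each dimension can be brought to a focus only once. The measure $\nu$ records the reciprocals of these focusing times. If $\gamma$ compresses its mass more than any such schedule allows, its paths cannot be separated.

**Room is enough.** Conversely, we cut the source into random cells and move each cell affinely, so that it focuses according to $\nu$. The cells fill space at time zero, which is the main difficulty. They collide at a rate of order at most $\sqrt n$, while the fraction of space they occupy decays like $e^{-cnt}$. Hence most particles never collide. Two spare coordinates then turn this partial random map into a globally defined smooth flow.

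### 2.2 Main Results and Properties

Call $\gamma$ *admissible* if it satisfies the inequality in the abstract, and let $\delta^*(\gamma)$ be its squared Wasserstein distance to the admissible couplings.

**The exact threshold** [Theorem 3.2]. *At every batch size, a Lipschitz straight map has mean error at least $\delta^*(\gamma)$. As $n\to\infty$, any error level above $\delta^*(\gamma)$ is met by smooth straight maps with probability tending to one. Any level below it is met with probability tending to zero.*

**Finite targets** [Proposition 5.1]. *If $X_1$ takes finitely many values, then $\gamma$ is admissible if and only if $I(X_1;X_t)\ge I(X_1;X_0)$ for all $t$.*

**One step versus two** [Proposition 5.2]. *One straight step is not universal in any dimension. Two steps are universal in every dimension $d\ge3$.*

## 3 Theoretical Analysis

The analysis is organized as follows.

- [Section 3.1] We state the criterion and the main theorem.
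- [Section 3.2] We prove the lower bounds.
- [Section 3.3] We perturb an admissible coupling so that it has room to spare.
- [Section 3.4] We pack most of its paths without collisions.
- [Section 3.5] We extend the packing to a smooth flow.

### 3.1 The Entropy Criterion

Let $h$ denote differential entropy, with $h=-\infty$ for laws without a density. We use the following standard facts. Entropy is concave in the law, subadditive, and bounded above in terms of the second moment. It is upper semicontinuous along weakly convergent sequences with bounded second moments. For independent $X,X'$ and $0<\theta<1$, the entropy power inequality [10] gives
$$h\big(\sqrt{1-\theta}\,X+\sqrt\theta\,X'\big)\ge(1-\theta)h(X)+\theta h(X').\tag{1}$$

Let $\mathcal M$ be the set of probability measures $\nu$ on $[0,\infty)$ with $\int\log(1+a)\,d\nu<\infty$. Define
$$U_\nu(t)=\int\log|1-at|\,d\nu(a),\qquad H_\gamma(t)=\frac{h(X_t)-h(X_0)}{d}.$$

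**Definition 3.1.** A coupling $\gamma\in\mathcal C$ is *admissible* if $H_\gamma\ge U_\nu$ on $[0,1]$ for some $\nu\in\mathcal M$. We set
$$\delta^*(\gamma)=\inf\{W_2^2(\gamma,\gamma'):\gamma'\in\mathcal C\text{ admissible}\}.$$

The identity coupling is admissible. Lemma 3.4 below shows that the infimum is attained, so $\delta^*(\gamma)=0$ exactly when $\gamma$ is admissible.

**Theorem 3.2.** *Let $d\ge1$ and $\gamma\in\mathcal C$.*

1. *For every $n$, every Lipschitz straight map of $\mathbb R^{nd}$ and every joint law, $\mathbb E\,\mathrm{err}\ge\delta^*(\gamma)$.*
2. *If $\delta<\delta^*(\gamma)$, then $\mathbb P(\mathrm{err}\le\delta)\to0$ as $n\to\infty$, for every sequence of Lipschitz straight maps and joint laws.*
3. *If $\delta>\delta^*(\gamma)$, there are smooth straight maps and joint laws with $\mathbb P(\mathrm{err}\le\delta)\to1$.*

In particular, if $X_1=f(X_0)$ with $f$ Lipschitz, admissibility is equivalent to the existence of smooth straight maps $T^{(n)}$ with $\frac1n\sum_i|T^{(n)}(Z)^i-f(Z^i)|^2\to0$ in probability.

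### 3.2 Entropy Along Straight Flows

For every $a\ge0$,
$$\int_0^1\log|1-at|\,dt\ge\log(1+a)-3,\qquad\int_0^1\big(\log|1-at|\big)_-\,dt\le2.\tag{2}$$
For $a\le1$, compare with $\log(1-t)$. For $a\ge1$, use $\int_0^1\log|t-1/a|\,dt\ge-1-\log2$ for the first bound, and substitute $u=at$ for the second.

**Lemma 3.3.** *Let $T$ be Lipschitz straight on $\mathbb R^D$. Suppose $Z_0$ has finite entropy, and $Z_0$ and $T(Z_0)$ have finite second moments. Put $Z_t=T_t(Z_0)$. Then there is $\nu\in\mathcal M$ with $h(Z_t)\ge h(Z_0)+D\,U_\nu(t)$ for almost every $t$.*

*Proof.* Let $\zeta_1,\dots,\zeta_D$ be the complex eigenvalues of $\nabla T(Z_0)-I$. Let $\nu$ be the law of $|\zeta_J|$, where $J$ is an independent uniform index. The polynomial $\det\nabla T_t(Z_0)=\prod_j(1+t\zeta_j)$ has finitely many roots. By Fubini's theorem, for almost every $t$ it is almost surely nonzero.

For such a $t$ at which $T_t$ is also injective on a set of full measure, the area formula shows that the densities satisfy $\rho_t(Z_t)=\rho_0(Z_0)/|\det\nabla T_t(Z_0)|$. Since $|1+t\zeta|\ge|1-t|\zeta||$,
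$$h(Z_t)-h(Z_0)=\mathbb E\sum_j\log|1+t\zeta_j|\ \ge\ D\,U_\nu(t).$$
The negative parts are integrable for almost every $t$, by (2). The left side is bounded above uniformly in $t$. Integrating in $t$ and using (2) gives $\nu\in\mathcal M$. ∎

**Lemma 3.4.** *Let pairs $(X_0^k,X_1^k)$ have bounded second moments and converge in law to $\gamma\in\mathcal C$. Suppose that*
$$h(X_t^k)\ge h(\pi_0)-\varepsilon_k+d\,U_{\nu_k}(t)\quad\text{for almost every }t,$$
*where $\nu_k\in\mathcal M$ and $\varepsilon_k\to0$. Then $\gamma$ is admissible.*

*Proof.* Integrating in $t$ and using (2) bounds $\int\log(1+a)\,d\nu_k$ uniformly. Along a subsequence, $\nu_k$ therefore converges weakly to some $\nu\in\mathcal M$.

For an interval $J\subset[0,1]$, the function $a\mapsto\int_J\log|1-at|\,dt$ is continuous and bounded below. Upper semicontinuity of entropy and the reverse Fatou lemma give
$$\int_JU_\nu\le\liminf_k\int_JU_{\nu_k}\le\int_JH_\gamma.$$

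Fix $t>0$ with $U_\nu(t)>-\infty$, and take $J=[t-r,t]$. The average of $u\mapsto\log|1-au|$ over $J$ tends to $\log|1-at|$ as $r\to0$. It is also at least $\log|1-at|-3$, by (2) after an affine substitution. By Fatou's lemma, the lower limit of the averages of $U_\nu$ is at least $U_\nu(t)$. By upper semicontinuity, the upper limit of the averages of $H_\gamma$ is at most $H_\gamma(t)$. Thus $H_\gamma(t)\ge U_\nu(t)$. At $t=0$ both sides vanish. ∎

*Proof of Theorem 3.2(1).* We may assume $\mathbb E\,\mathrm{err}<\infty$. Let $J$ be an independent uniform index in $\{1,\dots,n\}$, and let $\gamma'\in\mathcal C$ be the law of $(Z^J,T(Z)^J)$. Concavity, subadditivity and Lemma 3.3 give, for almost every $t$,
$$h\big(T_t(Z)^J\big)\ \ge\ \frac1n\,h\big(T_t(Z)\big)\ \ge\ \frac1n\,h(Z)+d\,U_\nu(t).\tag{3}$$
By Lemma 3.4 applied to a constant sequence, $\gamma'$ is admissible. Finally, $W_2^2(\gamma,\gamma')\le\mathbb E\,\mathrm{err}$. ∎

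*Proof of Theorem 3.2(2).* Suppose $\mathbb P(\mathrm{err}\le\delta)\ge2c>0$ along a subsequence. The event
$$E=\Big\{\mathrm{err}\le\delta,\ \ \tfrac1n\textstyle\sum_i|X^i|^2\le\mathbb E|X^1|^2+1\Big\}$$
then has probability at least $c$ for large $n$. Condition on $E$.

Empirical averages that converge in $L^1$ still do so after this conditioning. Hence $X^J$ converges in law to $\gamma$, and $Z^J$ to $\pi_0$. If $\varphi$ is the standard Gaussian density, the conditional density of $Z$ is at most $\varphi/c$. Its entropy is therefore at least
$$\log c+\mathbb E[-\log\varphi(Z)\mid E]=n\,h(\pi_0)+o(n).$$

The conditional laws of $(Z^J,T(Z)^J)$ have bounded second moments, so a subsequence converges to some $\gamma'\in\mathcal C$. Inequality (3) holds for these conditional laws, and Lemma 3.4 shows that $\gamma'$ is admissible. Lower semicontinuity of $W_2$ gives $\delta^*(\gamma)\le W_2^2(\gamma,\gamma')\le\delta$, a contradiction. ∎

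### 3.3 Making Room

We first replace $\nu$ by finitely many non-real eigenvalues. The error must be small relative to $t$, because there is no free space at time zero.

**Lemma 3.5.** *Let $G\in C^1[0,1]$ satisfy $G(0)=0$ and $U_\nu\le G$ for some $\nu\in\mathcal M$. For every $\varepsilon>0$ there are $\zeta_1,\dots,\zeta_k\in\mathbb C\setminus\mathbb R$ with*
$$\frac1k\sum_{j=1}^k\log|1+t\zeta_j|\le G(t)+3\varepsilon t\qquad(0\le t\le1).$$

*Proof.* As $r\to0$, the quantity $2r^{-2}\int_0^r\log|1-at|\,dt$ tends to $-a$. It is at least $-Ca$ for an absolute constant $C$: use $\log(1-u)\ge-2u$ if $ar\le1/2$, and (2) otherwise. If $\int a\,d\nu<\infty$, Fatou's lemma gives $-\int a\,d\nu\le G'(0)$. This inequality is trivial if the integral is infinite.

Let $\nu_M$ be the image of $\nu$ under $a\mapsto\min(a,M)$. For $t\ge1/M$ we have $U_{\nu_M}(t)\le U_\nu(t)$. For $t\le1/M$ we have $U_{\nu_M}(t)\le-t\int a\,d\nu_M$. Thus, for large $M$,
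$$U_{\nu_M}(t)\le G(t)+\varepsilon t\ \text{ on }[0,1],\qquad-\int a\,d\nu_M\le G'(0)+\varepsilon.$$

For $\eta>0$ put $q_\eta(t,a)=t^{-1}\log|1-at+i\eta t|$, with $q_\eta(0,a)=-a$. This function is continuous on $[0,1]\times[0,M]$ and decreases as $\eta\downarrow0$. Read $G(t)/t$ as $G'(0)$ at zero. The compact sets
$$\Big\{t\in[0,1]:\int q_\eta(t,a)\,d\nu_M(a)\ge G(t)/t+2\varepsilon\Big\}$$
decrease to the empty set, so one of them is empty. Fix that $\eta$.

By uniform continuity, we can replace $\nu_M$ by a uniform measure on points $a_1,\dots,a_k$ and change the integral by at most $\varepsilon$ for every $t$. Take $\zeta_j=-a_j+i\eta$. ∎

**Proposition 3.6.** *Let $\gamma$ be admissible and $\varepsilon>0$. There are an integer $k$, constants $s,c>0$, a $p\times p$ matrix $A$ with $p=2kd$, and a random pair $B=(B_0,B_1)$ with sub-Gaussian tails, such that the following holds. Let $\xi\sim\mathcal N(0,I_p)$ be independent of $B$, and put*
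$$Y=(Y_0,Y_1)=(B_0+s\xi,\ B_1+sA\xi).$$
*Then $Y_0\sim\mathcal N(0,I_p)$ and $W_2^2(\mathrm{Law}(Y),\gamma^{\otimes2k})\le2k\varepsilon$. Moreover, for all $t\in[0,1]$, the matrix $A_t=(1-t)I+tA$ is invertible and*
$$g(t):=h(Y_t)-h(Y_0)-\log\det A_t\ \ge\ ct.\tag{4}$$

*Proof.* For $R\in[1,\infty]$, let $X_1^R$ be the projection of $X_1$ onto the ball of radius $R$. With independent standard Gaussians $\xi_0,\xi_1$ and a small $\sigma>0$, put
$$X'=\sqrt{1-\sigma^2}\,(X_0,X_1^R)+\sigma(\xi_0,2\xi_1).$$
Its law lies in $\mathcal C$, and is close to $\gamma$ in $W_2$ when $\sigma$ is small and $R$ is large. Write $H_R$ for its entropy profile.

We have $(1-t)^2+4t^2\ge(1-2t)^2(1+2t)\ge(1-2t)^2e^t$ on $[0,1]$. So (1) gives
$$H_\infty(t)\ge U_{\nu'}(t)+\sigma^2t/2,\qquad\nu'=(1-\sigma^2)\nu+\sigma^2\delta_2.\tag{5}$$

Next we check regularity. The variable $X'_t$ is the sum of some $W$ and an independent isotropic Gaussian of variance $v\ge4\sigma^2/5$. Its density $\rho_t$ has a score that is jointly continuous in $(t,R,z)$, and
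$$|\nabla\log\rho_t(z)|\le v^{-1}\,\mathbb E\big[|z-W|\ \big|\ X'_t=z\big]\le v^{-1}\big(|z|+\mathbb E|W|\big).$$
The last step holds because conditioning reweights $W$ by a decreasing function of $|z-W|$; compare [11].

Gibbs' inequality gives $h(X'_u)-h(X'_t)\le\mathbb E[\log\rho_t(X'_t)-\log\rho_t(X'_u)]$, and the same with $t$ and $u$ exchanged. By dominated convergence,
$$\frac{d}{dt}h(X'_t)=-\mathbb E\big\langle\nabla\log\rho_t(X'_t),\,X'_1-X'_0\big\rangle,$$
and this derivative is jointly continuous on $[0,1]\times[1,\infty]$. Hence $H_R\to H_\infty$ in $C^1[0,1]$.

Apply Lemma 3.5 to (5), and then choose a large finite $R$. We obtain non-real $\zeta_1,\dots,\zeta_k$ with
$$\frac1k\sum_j\log|1+t\zeta_j|\le H_R(t)-\sigma^2t/8.$$
Identify $\mathbb R^p$ with $(\mathbb C^d)^k$, and let $A$ multiply the $j$-th factor by $1+\zeta_j$. Then $\det A_t=\prod_j|1+t\zeta_j|^{2d}>0$.

Let $B$ consist of $2k$ independent copies of $\sqrt{1-s^2}\,X'$. Then $B$ is sub-Gaussian and $Y_0$ is standard Gaussian. A second use of (1) gives
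$$g(t)\ge(1-s^2)\big(p\,H_R(t)-\log\det A_t\big)\ge(1-s^2)\,p\,\sigma^2t/8.$$
Since $A$ is now fixed, the Wasserstein bound holds for small $s$. ∎

### 3.4 Packing the Paths

Call $F:O\to\mathbb R^D$ a *partial straight map* if $O\subset\mathbb R^D$ is open, $F$ is smooth, and each $F_t$, $0\le t\le1$, is injective with invertible derivative.

**Proposition 3.7.** *Let $Y$ be as in Proposition 3.6. For each $\ell$ there is a random partial straight map $F:O\to\mathbb R^{p\ell}$ with the following property. If $Z\sim\mathcal N(0,I_{p\ell})$ is independent of $F$, then the measure*
$$m_\ell=\mathbb P\big(Z\in O,\ (Z,F(Z))\in\cdot\,\big)$$
*is dominated by $\mathrm{Law}(Y)^{\otimes\ell}$, and its total mass tends to $1$ as $\ell\to\infty$.*

*Proof.* Let $\mathbf B$ and $\mathbf Y=(Y^1,\dots,Y^\ell)$ consist of $\ell$ independent copies of $B$ and $Y$, and let $A$ act blockwise. For pairs $y=(y_0,y_1)$ and $b=(b_0,b_1)$, with linear interpolations $y_t$ and $b_t$, put
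$$\kappa_t(y,b)=\exp\Big(-\frac{|A_t^{-1}(y_t-b_t)|^2}{2s^2}\Big),$$
$$K_t(y)=\mathbb E\,\kappa_t(y,\mathbf B),\qquad K^*(y)=\mathbb E\sup_{0\le t\le1}\kappa_t(y,\mathbf B).$$

*Step 1: the map.* Let $\{(b^j,\theta_j)\}$ be a Poisson process with intensity $\mathrm{Law}(\mathbf B)\otimes d\theta$, where $\theta>0$. At the space-time point $(t,z)$, give index $j$ the score
$$\theta_j^{-1}\exp\Big(-\frac{|A_t^{-1}(z-b^j_t)|^2}{2s^2}\Big).$$
This score is constant along each straight path $z_t=b^j_t+A_t(x-b^j_0)$. Let $O_j$ be the set of starting points $x$ for which $j$ has the strictly largest score along this whole path. Put $O=\bigcup_jO_j$, and
$$F(x)=b^j_1+A(x-b^j_0)\quad\text{for }x\in O_j.$$

The score of $j$ is at most $1/\theta_j$, so only finitely many indices can exceed a given positive level. Hence each $O_j$ is open. The $O_j$ are disjoint, as one sees at $t=0$. If $F_t(x)=F_t(x')$, then $x$ and $x'$ have the same winning index, and $x=x'$ because $A_t$ is invertible. Thus $F$ is a partial straight map.

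*Step 2: its law.* Fix $x$ and a point $(b,\theta)$, and let $y=(x,\,b_1+A(x-b_0))$. Another point $(b',\theta')$ ties or beats it somewhere on this path exactly when
$$\theta'\le\theta\,\sup_t\kappa_t(y,b')/\kappa_0(y,b).$$
The probability that the process contains no such point is $\exp(-\theta K^*(y)/\kappa_0(y,b))$. Its integral over $\theta$ is $\kappa_0(y,b)/K^*(y)$.

Since $Y_0$ is standard Gaussian, the density of $Z$ at $x$ equals $(2\pi s^2)^{-p\ell/2}K_0(y)$. We use the Mecke formula [18], which states that $\mathbb E\sum_{u\in\Pi}f(u,\Pi\setminus\{u\})=\int\mathbb Ef(u,\Pi)\,\lambda(du)$ for a Poisson process $\Pi$ of intensity $\lambda$. For $\psi\ge0$ it gives
$$\int\psi\,dm_\ell=\iint\psi(y)\,\frac{K_0(y)}{K^*(y)}\,\frac{\kappa_0(y,b)}{(2\pi s^2)^{p\ell/2}}\,dx\,\mathbb P(\mathbf B\in db)=\mathbb E\Big[\psi(\mathbf Y)\frac{K_0(\mathbf Y)}{K^*(\mathbf Y)}\Big].$$
As $K_0\le K^*$, this proves the domination. It remains to show that $K^*(\mathbf Y)/K_0(\mathbf Y)\to1$ in probability.

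*Step 3: one block.* In this step $\ell=1$, and constants may depend on $B$, $A$ and $s$. Put $L_t(y)=\log K_t(y)$ and $\Lambda_t(y,b)=\partial_t\log\kappa_t(y,b)$. Then $|\Lambda_t|\le C(|y|^2+|b|^2)$. Let $\mathbb E^{t,y}$ denote expectation over $b$ under the law of $B$ reweighted by $\kappa_t(y,b)/K_t(y)$.

Jensen's inequality gives $K_t(y)\ge e^{-C(1+|y|^2)}$. Since $\kappa_t\le1$ and $B$ is sub-Gaussian, $\mathbb E^{t,y}e^{c_0|b|^2}\le e^{C(1+|y|^2)}$ for some $c_0>0$. Consequently, uniformly in $t$,
$$\mathbb E^{t,y}\Lambda_t^2\le C(1+|y|^4).\tag{6}$$
In particular, $\dot L_t(y)=\mathbb E^{t,y}\Lambda_t$ is continuous in $t$ and bounded by $C(1+|y|^2)$.

The density of $Y_t$ at $y_t$ is $(2\pi s^2)^{-p/2}K_t(y)/\det A_t$. Therefore $\mathbb E[L_t(Y)-L_0(Y)]=-g(t)$. It follows that $g\in C^1[0,1]$ and $\mathbb E\dot L_t(Y)=-g'(t)$. By (4), $g'(0)\ge c$, so $g'\ge c/2$ on some interval $[0,t_0]$ with $t_0>0$.

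*Step 4: collisions are rare.* By the uniform law of large numbers, with probability tending to one,
$$\sup_t\Big|\frac1\ell\sum_i\dot L_t(Y^i)+g'(t)\Big|\le\frac c2,\qquad\sum_i(1+|Y^i|^4)\le C\ell.$$
On this event, (4) gives $K_t(\mathbf Y)/K_0(\mathbf Y)\le e^{-c\ell t/2}$ for all $t$.

Under the reweighted law, the blocks of $b$ are independent. The sum $\sum_i\Lambda_t(Y^i,b^i)$ has mean $\sum_i\dot L_t(Y^i)$. This mean is at most $0$ for $t\le t_0$, and at most $C\ell$ for all $t$. By (6), the variance is at most $C\ell$. Using $\sup_t\kappa_t\le\kappa_0+\int_0^1\kappa_t\,(\partial_t\log\kappa_t)_+\,dt$, we obtain
$$\frac{K^*(\mathbf Y)}{K_0(\mathbf Y)}-1\ \le\ C\int_0^1e^{-c\ell t/2}\big(\sqrt\ell+\ell\,\mathbf 1_{t>t_0}\big)\,dt=O(\ell^{-1/2}).\qquad∎$$

### 3.5 From Disjoint Paths to a Flow

A partial straight map leaves gaps, and these must also be filled with straight paths. One spare coordinate makes this possible, by playing the role of time.

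**Lemma 3.8.** *Let $F:O\to\mathbb R^D$ be a partial straight map, let $\Sigma\subset O$ be compact, and let $r,\varepsilon>0$. There is a smooth straight map $S$ of $\mathbb R\times\mathbb R^D$ such that, on $[-r,r]\times\Sigma$, it fixes the first coordinate and satisfies $|S(w,x)-(w,F(x))|\le\varepsilon$.*

*Proof.* Put $\Psi(u,x)=(u,F_u(x))$, where $F_u=\mathrm{id}+u(F-\mathrm{id})$. Along the compact set $[0,1]\times\Sigma$, this map is injective and has invertible derivative. It is therefore an embedding of $(-\eta,1+\eta)\times O'$ for some $\eta>0$ and some open neighborhood $O'$ of $\Sigma$.

Choose a smooth $\beta$, compactly supported in $(-\eta,1+\eta)$, with $\beta'>-1$ and $\beta=1$ near $0$. Choose a smooth $\chi:O'\to[0,1]$ with compact support and $\chi=1$ near $\Sigma$. The maps
$$\Gamma_t(u,x)=\big(u+t\chi(x)\beta(u),\,x\big),\qquad0\le t\le1,$$
are compactly supported diffeomorphisms. Extend $S^0=\Psi\Gamma_1\Psi^{-1}$ by the identity. Since $\Psi$ is affine in $u$, we have $(S^0)_t=\Psi\Gamma_t\Psi^{-1}$. So $S^0$ is smooth straight.

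Conjugate $S^0$ by stretching the first coordinate by a factor $M$, and then subtract the constant vector $(M,0)$. Both operations preserve smooth straightness. For large $M$, the resulting map is given on $[-r,r]\times\Sigma$ by
$$S(w,x)=\big(w,\ F_{1+w/M}\circ F_{w/M}^{-1}(x)\big).$$
This converges uniformly to $(w,F(x))$ as $M\to\infty$. ∎

*Proof of Theorem 3.2(3).* Let $\gamma'$ be admissible with $W_2^2(\gamma,\gamma')=\delta^*(\gamma)$. Apply Proposition 3.6 to $\gamma'$, with $\varepsilon$ so small that
$$W_2^2\big(\mathrm{Law}(Y),\gamma^{\otimes2k}\big)<2k\delta.\tag{7}$$
Set aside between $2$ and $2k+1$ of the $n$ samples, so that the others form $\ell$ blocks of $2k$ samples. Let $w',w$ be two scalar coordinates of the samples set aside. Our map will act as the identity on their remaining coordinates.

Fix $n$ and take independent realizations $F^1,F^2,\dots$ of the map in Proposition 3.7. Each gives a measure, namely the law of $(Z,F^j(Z))$ restricted to the domain of $F^j$. By the law of large numbers, the averages of the first $J$ of these measures converge weakly to $m_\ell$, almost surely. Fix such a sequence.

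Apply Lemma 3.8 to $F^1,\dots,F^J$, obtaining $S^1,\dots,S^J$. Split the $w'$-axis into $J$ intervals of equal Gaussian mass. Let $\chi_j$ be a smooth cutoff with values in $[0,1]$ and compact support inside the $j$-th interval. Over that interval define
$$T(w',w,x)=\big(w',\ (S^j)_{\chi_j(w')}(w,x)\big).$$
On each slice of constant $w'$, the map $T_t$ is the diffeomorphism $(S^j)_{t\chi_j(w')}$. So $T$ is smooth straight.

Take $J$ large. Then let the compact sets exhaust the domains, let the cutoffs increase to $1$, and let $r\to\infty$ and the tolerance in Lemma 3.8 tend to $0$. We obtain an event on which $T$ fixes the coordinates set aside. Restricted to this event, the law of the other coordinates of $(Z,T(Z))$ is as close as we wish to $m_\ell$ in the weak topology.

Since $m_\ell\le\mathrm{Law}(\mathbf Y)$ and its mass tends to $1$, Strassen's coupling theorem gives a joint law under which, with probability $1-o(1)$, this event holds and those coordinates are within distance $1$ of $\mathbf Y$.

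Finally, couple the blocks of $\mathbf Y$ independently and optimally with blocks of samples from $\gamma$. By (7) and the law of large numbers, their squared distance per sample converges to a number smaller than $\delta$. The boundedly many samples set aside contribute $o(1)$ in probability. Hence $\mathbb P(\mathrm{err}\le\delta)\to1$. ∎

## 4 Related Works and Discussion

**Straight couplings.** Rectifiable couplings that are optimal for a strictly convex cost are straight [1], and straight couplings can be far from optimal [2, 3]. Nurbekyan, Iannantuono and Oberman [8] characterize collision-free maps by a condition on pairs of points. Bansal et al. [4] and Pham et al. [5] study when the output of one rectification is straight. Tsimpos, Sharp and Marzouk [7] study existence and obstructions for processes that induce straight flows.

The closest result that we know is the example of Chambolle and Hertrich [6], in which a limit of straight couplings fails to be straight. Theorem 3.2 identifies all the limits in the large-batch regime and gives the exact error for every other coupling.

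**Entropy and volume.** Lemma 3.3 uses the Jacobian computation behind McCann's displacement convexity [9]. For quadratic optimal transport the eigenvalues of $\nabla T$ are nonnegative, which makes entropy concave in time. Straight maps allow complex eigenvalues, and a logarithmic potential takes the place of concavity. The argument relies on differentiability. General families of disjoint segments can behave very differently, as Larman's example shows [17].

**Tools in the construction.** At time zero, our cells are those of the Poisson functional representation of Li and El Gamal [12]. Step 2 of Proposition 3.7 is a version, over a continuum of times, of the computation in the Poisson matching lemma [13]. The gain from cells whose surface-to-volume ratio is of order $\sqrt n$ is familiar from high-dimensional foams [14]. Moving mass along disjoint straight tubes is the idea of Mikado flows [15]. Extra coordinates are also used in augmented neural ODEs [16]; here they are borrowed from the batch, so the dimension does not change.

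**Limitations.** The construction is an existence result and does not control the Lipschitz constant of the velocity. It matches the target marginal only in the per-sample sense of $\mathrm{err}$. Its guarantee holds with high probability, and displacements on the exceptional event may be large. For $n=1$ we prove only that admissibility is necessary. Some use of large $n$ is unavoidable, since smooth straight maps of the line are increasing.

## 5 Examples

### 5.1 Couplings That One Step Can Realize

**Linear maps and independent noise.** Let $X_1=MX_0+W$, with $M$ any matrix and $W$ square integrable and independent of $X_0$. Conditioning on $W$ gives
$$h(X_t)\ge h(X_0)+\log|\det(I+t(M-I))|.$$
So the coupling is admissible, with $\nu$ uniform on the moduli of the eigenvalues of $M-I$. This includes all jointly Gaussian couplings, and the independent coupling with any target of finite second moment.

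**The absolute value.** Let $d=1$ and $X_1=|X_0|$. For $t>1/2$, the two halves of the source overlap. Conditioning on the sign of $X_0$ for those times gives
$$H_\gamma(t)\ge\tfrac12\log|1-2t|-\mathbf 1_{t>1/2}\log2.$$
Consider the rescaled Chebyshev polynomial
$$q(t)=\frac{2(3-4t)^2-1}{17}=(1-a_1t)(1-a_2t),\qquad a_1,a_2\in(1,2).$$
It satisfies $|q|\le1$ on $[0,\frac12]$ and $|q|\le\frac1{17}$ on $[\frac12,1]$. Since $17>2^4$, the measure $\nu=\frac12\delta_2+\frac14\delta_{a_1}+\frac14\delta_{a_2}$ satisfies $U_\nu\le H_\gamma$.

Hence smooth straight maps approximate the coordinatewise absolute value on $\mathbb R^n$, a $2^n$-to-one map, with error per coordinate tending to zero in probability.

### 5.2 Finite Targets

**Proposition 5.1.** *Suppose $X_1$ takes finitely many values. Then $\gamma\in\mathcal C$ is admissible if and only if*
$$I(X_1;X_t)\ge I(X_1;X_0)\quad\text{for all }t\in[0,1].$$
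*If moreover $X_1=f(X_0)$, this holds if and only if $X_t$ determines $X_1$ almost surely for every $t$.*

*Proof.* Conditioning on $X_1$ gives, for $t<1$,
$$H_\gamma(t)=\log(1-t)+\frac{I(X_1;X_t)-I(X_1;X_0)}{d}.\tag{8}$$
The stated condition therefore gives admissibility with $\nu=\delta_1$.

Conversely, suppose $U_\nu\le H_\gamma$. By (8), $U_\nu(t)\le\log(1-t)+C$. Average over $[1-r,1]$, divide by $\log(1/r)$, and let $r\to0$. The normalized average of $\log|1-at|$ tends to $-1$ if $a=1$ and to $0$ otherwise. It is bounded below uniformly in $a$, since the average itself is at least $\log r-3$. Fatou's lemma gives $-\nu(\{1\})\le-1$. So $\nu=\delta_1$, and (8) gives the condition.

If $X_1=f(X_0)$, then $I(X_1;X_0)$ is the full Shannon entropy of $X_1$, which gives the last claim. ∎

Take $d=1$ and $X_1=-\operatorname{sign}(X_0)$. For $0<t<1$, the two branches of $X_t$ overlap on $(-t,t)$, so $\delta^*>0$. By Theorem 3.2(1), every Lipschitz straight map of $\mathbb R^n$ satisfies
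$$\mathbb E\,|T(Z)+\operatorname{sign}(Z)|^2\ \ge\ \delta^*\,n,$$
where the sign is taken coordinatewise. The error per coordinate stays bounded away from zero in all dimensions.

### 5.3 Two Steps

**Proposition 5.2.** *For every $d$, some $\gamma\in\mathcal C$ is not a weak limit of couplings $(Z,T(Z))$ with $T$ Lipschitz straight on $\mathbb R^d$. For $d\ge3$, every $\gamma\in\mathcal C$ is a weak limit of couplings $(Z,T''(T'(Z)))$ with $T',T''$ smooth straight.*

*Proof.* Suppose $\gamma$ is a weak limit of one-step couplings. Applying a sufficiently good approximant to each of $n$ samples makes $\mathrm{err}$ arbitrarily small with probability close to one. By Theorem 3.2(2), $\gamma$ is admissible. By Proposition 5.1, the coordinatewise map $-\operatorname{sign}$ is not admissible in any dimension.

For two steps, recall that deterministic couplings are weakly dense when the source has no atoms. It therefore suffices to approximate a map that is constant on each of finitely many cells of a fine cubic grid, which together carry nearly all the mass.

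Let $T'$ apply an increasing diffeomorphism to each coordinate, moving most of each cell's mass very close to its center. Since $d\ge3$, a small perturbation of the assigned values makes the segments from centers to values pairwise disjoint. Let $T''$ push a neighborhood of each center along its segment, inside disjoint thin tubes, using maps of the form $\Gamma_1$ from Lemma 3.8. Both maps are smooth straight. Choosing the tubes first and then making $T'$ contract enough gives the required approximation. ∎
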